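# Synchronizing words under traversal constraints can have factorial length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a word must be if it has to synchronize an $n$-state DFA while every path it labels obeys $r$ constraints on the order of first and last visits of states. Ryzhikov and Wolf study three kinds of such constraints. For the two kinds that make the problem PSPACE-complete ($\ell\le\ell$ and $\ell<f$), we determine the worst-case length up to a factor $2^{O(\log^3 n)}$, for all $r\ge1$ simultaneously: it is the largest multinomial coefficient of $n$ with $2^r+1$ parts. Thus one constraint can force length $3^{n-o(n)}$, and $\lceil\log_2 n\rceil$ constraints can force length $(n-O(\log^2 n))!$, even over a binary alphabet. For the third kind ($\ell<\ell$), the problem is known to be NP-complete, with witnesses of polynomial length. We show that without the synchronization requirement it becomes PSPACE-complete, and its shortest witnesses can have length $(n-O(\log^2 n))!$ over three letters. Finally, under the Exponential Time Hypothesis, the running time $2^{O(n^2)}$ is optimal for all these PSPACE-complete problems over alphabets of size $O(n^2)$.

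## 1 Introduction

A synchronizing word brings an automaton to a known state, wherever it started. There are two basic questions about each variant of this notion: how hard it is to decide whether such a word exists, and how long the shortest one can be. For synchronization under traversal constraints, the first question was studied by Wolf [Wol20], by Bertrand, Francon and Markey [BFM23], and by Ryzhikov and Wolf [RW23]. This paper is mainly about the second.

**The size of a parts orienter.** In the motivating application of [Wol20, RW23], states are orientations of a part and letters are obstacles along a conveyor belt. A constraint says, for example, that a lid which has fallen open must be closed later. The length of the word is then the number of obstacles to be built. Constraints can increase it because paths with different histories have different obligations. It therefore matters not only which states are active, but also how the histories are arranged on them. We show that a word can be forced through nearly all such arrangements.

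**Related work.** For careful synchronization of partial DFAs, the worst-case length is $3^{n/3+o(n)}$ [Rys80, Mar10], and de Bondt, Don and Zantema gave binary examples of length $\Omega(2^{n/3}/n^{3/2})$ [dBDZ19]. Panteleev proved that every transformation induced by a word in an $n$-state DFA is induced by a word of length at most $2^{n+o(n)}$ [Pan15, Theorem 1]. So no requirement that only concerns where a word sends the states can force longer words. We will see that a single traversal constraint can.

**Existing results and our contributions.** Synchronization under constraints on paths is PSPACE-complete for $\ell<f$ and $\ell\le\ell$, and for $\ell\le\ell$ it remains so when the word need not synchronize [RW23, Theorem 4.3]. The proof of [Wol20, Theorem 11] bounds both the length of a shortest witness and the time to find one by $2^{O(n^2)}$. We know of no earlier superexponential lower bound on either quantity.

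In Section 3, we reduce the bound on the length to $(n+2)!$, and refine it in terms of the number of constraints. In Section 4, we match the refined bound for the three problems above, up to a quasi-polynomial factor, with binary DFAs (Theorem 4.3). This is our main result. In particular, the fixed LTL$_f$ formula $\mathrm G(p\to\mathrm Fq)$, imposed on all paths, can force length $3^{n-o(n)}$, and the base $3$ is optimal.

In Section 5, we consider $\ell<\ell$ on paths, whose synchronized version is NP-complete [RW23, Theorem 5.7]. The introduction of [RW23] announces that dropping synchronization leaves its complexity unchanged, although no theorem there covers this case. We show that this is false unless $\mathsf{NP}=\mathsf{PSPACE}$ (Theorem 5.2).

In Section 6, we show that Wolf's bound on the running time is optimal under the Exponential Time Hypothesis, for alphabets of quadratic size (Theorem 6.1).

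We use three classical ideas: Kozen's verification of a computation by several small automata [Koz77], the counting argument of Immerman and Szelepcsényi [Imm88, Sze88], and the lexicographic enumeration of permutations [Knu11].

## 2 Main definitions

A DFA is a complete deterministic semi-automaton $\mathcal A=(Q,\Sigma,\delta)$, and we write $q.w$ for $\delta(q,w)$. A word $w$ *synchronizes* $\mathcal A$ if $|Q.w|=1$. We place one *token* on every state at time $0$ and move all tokens according to the letters of $w$. A state is *active* when it carries a token. The starting position of a token counts as a visit. Logarithms are binary.

### 2.1 Traversal relations

A *constraint relation* $R$ is a set of pairs of distinct states. A token *respects* a pair $(p,q)$

- for $\ell\le\ell$, if each of its visits of $p$ is followed by a visit of $q$;
- for $\ell<\ell$, if the same holds and it visits $q$ at least once;
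- for $\ell<f$, if none of its visits of $q$ is followed by a visit of $p$.

These are the three traversal relations on paths from [RW23]. For each such relation $\rho$ we have the following problem.

> $\mathrm{Sync}(\rho)$
> **Input:** A DFA $\mathcal A$ and a constraint relation $R$.
> **Output:** Yes, if and only if some word synchronizes $\mathcal A$ and makes every token respect every pair of $R$ for $\rho$.

The problem $\mathrm{Word}(\rho)$ omits the synchronization requirement. All these problems are in PSPACE [RW23, Section 3], and $\mathrm{Word}(\ell<f)$ is trivial. A word with the required properties is a *witness*. For a problem $P$, let $\operatorname{len}_P(n,r)$ be the largest length of a shortest witness over all positive instances with at most $n$ states and at most $r$ pairs, over any alphabet.

Let $M(n,K)$ be the largest number of rearrangements of a sequence of length $n$ with at most $K$ distinct values. It equals $n!/(n_1!\cdots n_K!)$, where the $n_i$ sum to $n$ and differ by at most one. It is non-decreasing in both arguments, equals $n!$ for $K\ge n$, and satisfies
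$$\frac{K^n}{(n+1)^K}\le M(n,K)\le K^n,\qquad M(n,K)\le\min(n,K)\,M(n-1,K).\tag{1}$$

### 2.2 Controls

A *control* $\mathcal C_i$ is a partial DFA acceptor with an initial state $s_i$ that has no incoming transitions, and a single final state $f_i\ne s_i$ that has no outgoing transitions. Controls $\mathcal C_1,\dots,\mathcal C_m$ are *aligned* if, in the union of their languages, no word is a proper prefix or a proper suffix of another. A *common word* is a word accepted by all of them. If a word has a prefix (suffix) accepted by each of several aligned controls, then these prefixes (suffixes) coincide.

## 3 Upper bounds

Call a state a *target* if it is the second element of a pair of $R$. Let $h\le\min(n,|R|)$ be the number of targets.

**Proposition 3.1.** *For each of the problems above, a positive instance with $n$ states has a witness of length less than $n(h+1)\,M(n,2^h+1)$.*

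*Proof.* Fix a shortest witness. At each time $t$, colour the inactive states blank, and colour each active state $x$ by a set of targets. For $\ell<f$, take the targets visited at times $\le t$ by at least one token now on $x$. For the other two relations, take the targets visited at times $\ge t$ by the tokens now on $x$.

Suppose that the colourings at times $t<t'$ coincide, and delete the letters between these times. The final set of active states does not change. A token that is on $x$ at time $t$ now continues as the tokens on $x$ did from time $t'$.

For $\ell<f$, every target it has already visited had also been visited by one of those tokens, so its continuation causes no violation. For the other two relations, its new continuation visits the same targets as the old one, so all obligations pending at time $t$ are met. Later obligations are met because the continuation is a suffix of an original path. We obtain a shorter witness, a contradiction. Hence all colourings are different.

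The colour of the state carrying a fixed token changes monotonically under inclusion, so it changes at most $h$ times. At most $n-1$ steps merge active states. Every step with neither a merge nor such a change only rearranges the colouring. Time thus splits into at most $nh+n$ intervals, each containing at most $M(n,2^h+1)$ moments. ∎

For comparison with Section 6, we recall the algorithm of [Wol20] in our notation. Label each active state by the targets that its tokens have visited (for $\ell<f$) or are still obliged to visit (otherwise). These labels can be updated letter by letter. Each problem thus reduces to reachability among $(2^h+1)^n$ labellings, and is solvable in time $2^{O(n^2)}|\Sigma|^{O(1)}$.

## 4 Tight lower bounds over a binary alphabet

The idea is to keep $N$ tokens on a ring and to make them pass through all rearrangements of their types. The type of a token says which constrained states it may visit, and an empty place is one more type. The enumeration is driven by a machine with $O(\log N)$ bits of memory. This machine cannot store the arrangement, so it guesses the types, and a wrong guess causes a violation.

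We build two variants, one for $\ell<f$ and one for $\ell\le\ell$. Fix $N\ge3$ and $1\le k\le\lceil\log N\rceil$. In both variants,
$$R=\{(p_1,q_1),\dots,(p_k,q_k)\}.$$
The $2k$ states occurring in $R$ are called *stations*.

### 4.1 The ring automaton

Let $I$ be a finite set of *instructions*. Each has one *action*: $\mathsf{idle}$, $\mathsf{turn}$, $\mathsf{cycle}$, $\mathsf{drop}$, or $\mathsf{visit}(e)$ for a station $e$. Fix an even $H\ge2|I|+4$ and an injection $\nu\colon I\to\{3,\dots,H-1\}$ whose value is odd exactly on the instructions with action $\mathsf{turn}$.

The DFA $\mathcal D$ over $\{a,b\}$ has state set $\mathbb Z_N\cup X\cup Y\cup\{z\}$, where $X=\{x_0,\dots,x_H\}$ and $Y$ consists of the stations and a state $y$. Both letters fix $z$. The other transitions are as follows.

| State | $a$ | $b$ |
|---|---|---|
| $i\in\mathbb Z_N\setminus\{0\}$ | $1-i$ | $-i$ |
| $0$ | $1$ | $x_0$ |
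| $x_l$ | $x_{\min(l+1,H)}$ | $o_l$ |
| any state of $Y$ | $y$ | $0$ |

Here $o_{\nu(\iota)}=e$ if $\iota$ has action $\mathsf{visit}(e)$, and $o_{\nu(\iota)}=z$ if it has action $\mathsf{drop}$. In all other cases $o_l=y$.

The *cells* are $X$, $Y$ and the singletons of $\mathbb Z_N$. If we disregard transitions to $z$, both letters permute the cells. The letter $a$ induces an involution. The letter $b$ induces the product of an involution and the disjoint cycle $0\to X\to Y\to0$. Define
$$\operatorname{code}(\iota)=\begin{cases}a^{\nu(\iota)}b^3&\text{for the action }\mathsf{turn},\\ a^{\nu(\iota)}b^4&\text{for the action }\mathsf{cycle},\\ a^{\nu(\iota)}ba^2b^5&\text{otherwise.}\end{cases}$$
This is a prefix code, and we extend it to sequences of instructions.

Suppose that all tokens in $X\cup Y$ are on $x_0$ or $y$. This holds after $b^6$ and after every code word. Then a code word acts as follows.

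- $\mathsf{turn}$ moves the content of each $i\in\mathbb Z_N$ to $i-1$, and fixes $X$ and $Y$.
- $\mathsf{cycle}$ moves contents along $0\to X\to Y\to0$, and fixes the other cells.
- The remaining actions fix all cells, except that $\mathsf{drop}$ sends the content of $X$ to $z$. Under $\mathsf{visit}(e)$, the content of $X$ passes through $e$, and then reads $aab$ to reach $0$.

No other visits of stations occur, since every other passage out of $X$ leads to $y$.

After $t$ turns, *slot* $i\in\{1,\dots,N\}$ means the cell $i-t \bmod N$. Turns thus preserve the contents of slots. Let $\mathrm{cycle}(i)$ mean: turn until slot $i$ is cell $0$, then perform $\mathsf{cycle}$. We use three derived operations:

- $\mathrm{visit}(i,e)$ is $\mathrm{cycle}(i),\mathsf{visit}(e),\mathrm{cycle}(i),\mathrm{cycle}(i)$. It makes the content of slot $i$ visit $e$, and restores all cells.
- $\mathrm{drop}(i)$ is defined in the same way with $\mathsf{drop}$. It empties slot $i$.
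- $\mathrm{swap}(i,i')$, for $i\ne i'$, is $\mathrm{cycle}(i),\mathrm{cycle}(i'),\mathrm{cycle}(i'),\mathrm{cycle}(i)$. It exchanges the contents of the two slots, and also those of $X$ and $Y$.

### 4.2 The program

The tokens starting on $\mathbb Z_N$ are *working*, and those starting on $x_0$ and $y$ are *spare*. Each slot is *owned* by a working token. A dropped token keeps owning its empty slot, and a swap exchanges owners.

A *type* is a subset of $\{1,\dots,k\}$ or the symbol $\top$. We identify the subsets with the numbers $0,\dots,2^k-1$, and $\top$ with $2^k$. Write $\lambda\sqsubseteq\mu$ if $\mu=\top$, or if both are sets and $\lambda\subseteq\mu$. The *weight* of a set is its size, and the weight of $\top$ is $k+1$. Weight is strictly increasing along $\sqsubseteq$.

Put $K=\min(N,2^k+1)$ and $\lambda_i=\lfloor(i-1)K/N\rfloor$. The non-decreasing sequence $\lambda_1,\dots,\lambda_N$ has $M(N,K)=M(N,2^k+1)$ rearrangements. Let $W$ be its total weight. We need two more operations.

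- $\mathrm{test}(i,\mu)$, for a set $\mu$, performs $\mathrm{visit}(i,p_j)$ for all $j\in\mu$. For $\mu=\top$, it performs $\mathrm{visit}(i,q_1),\mathrm{visit}(i,p_1)$ in the variant $\ell<f$, and $\mathrm{visit}(i,p_1),\mathrm{drop}(i)$ in the variant $\ell\le\ell$.
- $\mathrm{read}(i)$ goes through all slots $i'$, guesses a type $\mu_{i'}<K$, and performs $\mathrm{test}(i',\mu_{i'})$. It rejects unless the guesses have total weight $W$, and otherwise returns $\mu_i$. Of its guesses it retains only $\mu_i$ and the running total.

The nondeterministic program is the following.

1. Perform $\mathrm{drop}(i)$ whenever $\lambda_i=\top$. In the variant $\ell<f$, also perform $\mathrm{visit}(i,q_j)$ for all other $i$ and all $j\notin\lambda_i$.
2. Perform $\mathrm{test}(i,\lambda_i)$ for all $i$.
3. Accessing the sequence of types $\mu_1,\dots,\mu_N$ by read and swap, replace it by its lexicographic successor until it is non-increasing.
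4. In the variant $\ell\le\ell$ only, perform $\mathrm{visit}(i,q_j)$ whenever $\lambda_{N+1-i}$ is a set containing $j$. Then make both spare tokens visit every $q_j$, by $\mathsf{visit}(q_j),\mathsf{cycle},\mathsf{cycle},\mathsf{visit}(q_j),\mathsf{cycle}$.
5. Perform $\mathrm{drop}(i)$ for all $i$.

The program then accepts. In step 3, the successor is obtained by finding the last $i$ with $\mu_i<\mu_{i+1}$, swapping $\mu_i$ with the last larger entry, and reversing the part after position $i$. Started on a non-decreasing sequence, this rule lists each of its rearrangements once [Knu11, Section 7.2.1.2, Algorithm L].

The program stores a constant number of $O(\log N)$-bit integers. Each variant can therefore be run by a fixed nondeterministic one-tape Turing machine, started on $N$ and $k$ in binary and using $s=O(\log N)$ tape squares, where $s\ge k$. Each transition of the machine is tagged with $\mathsf{idle}$, $\mathsf{turn}$, $\mathsf{cycle}$, $\mathsf{drop}$, $p$ or $q$. A transition tagged $p$ or $q$ and taken on square $j\le k$ stands for $\mathsf{visit}(p_j)$ or $\mathsf{visit}(q_j)$. On other squares it is idle.

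Let $I$ be the set of all pairs (square, transition), with these actions, and let $H=2|I|+4=O(\log N)$. A computation is then a sequence $\sigma\in I^*$.

**Lemma 4.1.** *In each variant, the following holds for the action of $\operatorname{code}(\sigma)$ on $\mathcal D$.*

*(a) For some accepting computation $\sigma$, all working tokens respect $R$, the spare tokens visit no $p_j$, and in the variant $\ell\le\ell$ they visit every $q_j$.*

*(b) If $\sigma$ is an accepting computation and all working tokens respect $R$, then $|\sigma|\ge M(N,2^k+1)$.*

*Both statements remain true if step 5 is omitted.*

*Proof.* (a) Give the initial owner of slot $i$ the type $\lambda_i$, and always guess correctly. All tests for $\top$ then act on empty slots. A token whose type is a set $\lambda$ visits $p_j$ only for $j\in\lambda$. In the variant $\ell<f$, it never visits $q_j$ for such $j$. In the variant $\ell\le\ell$, step 3 ends with the sequence $\lambda_N,\dots,\lambda_1$, so the token visits all these $q_j$ in step 4. The claims about spare tokens are immediate.

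(b) We first define the true type of a working token. It is $\top$ if the token is dropped in step 1. Otherwise, in the variant $\ell<f$ it is $\lambda_i$, where $i$ is the initial slot of the token. In the variant $\ell\le\ell$ it is the set of those $j$ for which the token visits $q_j$ in step 4. In both variants, the true types have total weight at most $W$.

We claim that whenever $\mathrm{test}(i,\mu)$ is performed, the true type $\lambda$ of the owner of slot $i$ satisfies $\mu\sqsubseteq\lambda$. We may assume that $\lambda\ne\top$.

The first test for $\top$ applied to this token would cause a violation: the token would visit $q_1$ and then $p_1$, or visit $p_1$ and go to $z$, depending on the variant. So there is no such test, and the token is not dropped before step 5. Now let $j\in\mu$, so that the token visits $p_j$. In the variant $\ell<f$, it cannot have visited $q_j$ in step 1. In the variant $\ell\le\ell$, it must visit $q_j$ later, which is possible only in step 4. Either way $j\in\lambda$, which proves the claim.

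Step 2, and every completed read, tests all slots with types of total weight $W$. By the claim and the strict monotonicity of weight, each tested type equals the true one. Hence step 3 starts with the true types in the order $\lambda_1,\dots,\lambda_N$, and every read is correct. It therefore passes through all $M(N,2^k+1)$ rearrangements. ∎

### 4.3 Enforcing the program

**Lemma 4.2.** *There are $m=s+1$ aligned controls over $\{a,b\}$, with $O(\log^2N)$ states in total, whose common words are exactly the words $b^6\operatorname{code}(\sigma)$ for accepting computations $\sigma$. Each control begins with a chain reading $b^6$, contains no path labelled $a^H$, and enters its final state only by $b$.*

*Proof.* First work over the alphabet $I$. For $j\le s$, the control $\mathcal C_j$ stores the symbol on square $j$. It checks and updates this symbol on instructions concerning square $j$, and keeps it on the others. The control $\mathcal C_m$ stores, checks and updates the state of the machine and the position of its head. Each control moves to its final state at the first instruction that enters the accepting state of the machine, provided that its check succeeds. The common words are the accepting computations, and there are $O(s)$ states in total.

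Now replace the transitions leaving each state by the prefix tree of their codes, which has $O(H+|I|)=O(s)$ nodes, and prepend a chain reading $b^6$. No accepted word is a proper prefix of another, because we use a prefix code and an accepting instruction occurs only at the end. None is a proper suffix of another, because the factor $b^6$ occurs only at the beginning. The remaining properties follow from the form of the code. ∎

We could enforce each control by a pair of its own, but this would spoil the dependence on $r$. Instead, we reuse the pair $(p_1,q_1)$ for all of them.

**Theorem 4.3.** *Let $P$ be $\mathrm{Sync}(\ell<f)$, $\mathrm{Sync}(\ell\le\ell)$ or $\mathrm{Word}(\ell\le\ell)$. There is an absolute constant $\gamma$ such that, for all sufficiently large $n$ and all $r\ge1$,*
$$M\bigl(n-\lceil\gamma\log^2n\rceil,\,2^r+1\bigr)\ \le\ \operatorname{len}_P(n,r)\ <\ n(n+1)\,M(n,2^r+1).$$
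*The lower bound holds even for DFAs over a binary alphabet.*

*Proof.* The upper bound follows from Proposition 3.1. For the lower bound, we name three states of $\mathcal D$.

| Variant | $\pi$ | $\mathit{good}$ | $\mathit{bad}$ |
|---|---|---|---|
| $\ell<f$ | $q_1$ | $z$ | $p_1$ |
| $\ell\le\ell$ | $p_1$ | $q_1$ | $z$ |

To construct $\mathcal A$, take the disjoint union of $\mathcal D$ and the controls of Lemma 4.2. Identify all final states with $\mathit{good}$, and direct the remaining undefined transitions to $\mathit{bad}$. Delete the two transitions leaving $\pi$. Add states $d_1,\dots,d_{H-1}$ and $g_1,\dots,g_H$, and write $d_0=g_0=\pi$. Both letters send $d_l$ to $d_{l-1}$ for $l\ge1$. Finally, noting that $m+2\le H$, put
$$g_l.a=g_{l+1}\ \ (0\le l<H),\qquad g_H.a=g_0.b=\mathit{bad},\qquad g_{i+2}.b=s_i.b\ \ (1\le i\le m),$$
and $g_l.b=0$ for all other $l\ge1$. We still have $\pi.aab=0$, with no station in between. Hence code words act on working and spare tokens as they do in $\mathcal D$.

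*Claim 1. Every witness begins with $a^Hu$ for a common word $u$.*

Let $Z$ consist of $g_0,\dots,g_H$ and the non-final states of the controls. Consider a token on $\pi$. It cannot stay in $Z$ until the end: for $\ell\le\ell$ it would miss $q_1$, and for $\ell<f$ it would not be merged with the token on $z$. Nor can it leave $Z$ through $\mathit{bad}$, since it would then violate $(p_1,q_1)$.

Consequently, whenever $\pi$ is active, there is a next letter and it is $a$. The states $d_l$ keep $\pi$ active at times $0,\dots,H-1$, so the witness begins with $a^H$. Each of $g_1,\dots,g_H$ then carries a token that came from $\pi$. The one on $g_H$ forces the next letter to be $b$. From this letter on, the one on $g_{i+2}$ moves as if it had started on $s_i$, and it must leave $Z$ through $\mathit{good}$. Thus the part after $a^H$ has a prefix accepted by each control. The controls are aligned, so the claim follows.

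*Claim 2. After $a^Hb^6$:*

- *the tokens from $\mathbb Z_N$ are back in place and have visited no station;*
- *each state $s_i.b^6$ carries one token, which has visited no station except $\pi$;*
- *every other token is on $x_0$, $y$ or $z$ and has visited at most one station, and in the variant $\ell\le\ell$ those on $z$ have visited none.*

The first item holds because $H$ is even. Under $a^H$, the tokens from $d_0,\dots,d_{H-1}$ move to $g_H,\dots,g_1$, those from $X$ to $x_H$, and those from $Y\setminus\{\pi\}$ to $y$. The tokens from $Z\setminus\{\pi\}$ all reach $\mathit{bad}$. They end on $z$ for $\ell\le\ell$, and on $p_1$ or $y$ for $\ell<f$. Applying $b^6$ gives the other two items.

In one direction, consider any witness. By Claim 1, it begins with $a^Hb^6\operatorname{code}(\sigma)$ for an accepting computation $\sigma$. The tokens from $\mathbb Z_N$ are the working tokens, and step 5 sends them to $z$. So they must respect $R$ already during $\operatorname{code}(\sigma)$. By Lemma 4.1(b), the witness has length at least $M(N,2^k+1)$.

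In the other direction, take $\sigma$ from Lemma 4.1(a) and apply $a^Hb^6\operatorname{code}(\sigma)$. The working tokens respect $R$. The $m$ tokens inside the controls arrive at $\mathit{good}$, so they respect it too. By Claim 2, each remaining token either is on $z$ with no violation, or joins a spare token after visiting at most one station. In the latter case it respects $R$ by Lemma 4.1(a). Appending codes for $\mathsf{drop},\mathsf{cycle},\mathsf{cycle},\mathsf{drop}$ sends every token to $z$ without entering a station. So a synchronizing witness exists.

The DFA $\mathcal A$ has at most $N+\gamma\log^2N$ states for an absolute constant $\gamma$. Take $N=n-\lceil\gamma\log^2n\rceil$ and $k=\min(r,\lceil\log N\rceil)$. Then $M(N,2^k+1)=M(N,2^r+1)$, since both equal $N!$ when $k<r$. ∎

Together with (1), this gives the following.

**Corollary 4.4.** *For these three problems, the bounds of Theorem 4.3 differ by a factor $2^{O(\log^3n)}$, uniformly in $r$. For every fixed $r\ge1$,*
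$$\lim_{n\to\infty}\operatorname{len}_P(n,r)^{1/n}=2^r+1,$$
*and for $r\ge\log n$ we have $(n-O(\log^2n))!\le\operatorname{len}_P(n,r)<(n+2)!$.*

## 5 Strict constraints without synchronization

Positive instances of $\mathrm{Sync}(\ell<\ell)$ have witnesses of polynomial length [RW23, Section 5]. We now show that $\mathrm{Word}(\ell<\ell)$ behaves very differently. Here a sink is of no use, because every token must visit every target. We therefore let the tokens circulate through the controls, and enforce the program at the end of the witness.

In this section, a control $\mathcal C_i$ is *completed* by directing all its undefined transitions to $s_i$.

**Lemma 5.1.** *Let $\mathcal D$ be any DFA over $\Sigma$ with a constraint relation $R$, and let $\mathcal C_1,\dots,\mathcal C_m$ be aligned controls over $\Sigma$. Assume that:*

*(i) the states of $\mathcal D$ are partitioned into cells, every letter maps cells into cells and induces a permutation of them, these permutations generate a transitive group, and the set $U$ of states forming singleton cells is non-empty;*

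*(ii) some witness $v$ for $\mathrm{Word}(\ell<\ell)$ on $(\mathcal D,R)$ sends all states of each completed $\mathcal C_i$ to $s_i$.*

*Fix $t\in U$. Let $\mathcal A$ be the disjoint union of $\mathcal D$ and the completed controls, with a new letter $c$. This letter sends $t$ to $s_1$, all of $\mathcal C_i$ to $s_{i+1}$ for $i<m$, and all of $\mathcal C_m$ to $t$, and fixes the other states. Let $R'=R\cup\{(s_i,f_i):1\le i\le m\}$. Then:*

*(a) if some common word is a witness for $\mathrm{Word}(\ell\le\ell)$ on $(\mathcal D,R)$, then $(\mathcal A,R')$ has a witness for $\mathrm{Word}(\ell<\ell)$;*

*(b) every witness for $\mathrm{Word}(\ell<\ell)$ on $(\mathcal A,R')$ ends with a common word under which the tokens starting on $U$ in $\mathcal D$ respect $R$ for $\ell\le\ell$.*

*Proof.* (a) Let $u$ be such a common word. A *round* is a word $xvu$ with $x\in\Sigma^*$. A token that spends a round in $\mathcal D$ respects $R$ for $\ell<\ell$ during that round. Indeed, $v$ makes it visit all targets and meet all its obligations, and $u$ leaves no new ones. A token that spends a round in $\mathcal C_i$ ends it on $f_i$.

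Our witness is a sequence of rounds separated by single letters $c$. By transitivity, we can choose $x$ so that any given token in $\mathcal D$ ends the round on $t$. That token spends the following rounds in $\mathcal C_1,\dots,\mathcal C_m,\mathcal D$. Tokens inside the controls reach $\mathcal D$ within $m$ rounds. Treating the tokens one after another, we thus make each of them spend a round in each of the $m+1$ parts. For any token and any pair of $R'$, the last round that the token spends in the part containing the pair shows that the pair is respected.

(b) Regard each control as one more cell. Every letter, including $c$, permutes the cells, so no cell is ever empty. In particular, every $s_i$ carries a token just after the last $c$, or at time $0$ if $c$ does not occur. After its last visit of $s_i$, this token uses only original transitions of $\mathcal C_i$, and it must reach $f_i$. No original transition leaves $f_i$, so the remaining suffix is accepted by $\mathcal C_i$.

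By alignment, these suffixes are one common word. When it begins, every state of $U$ carries a token. Finally, respecting $R$ for $\ell\le\ell$ is inherited by suffixes of paths. ∎

**Theorem 5.2.** *$\mathrm{Word}(\ell<\ell)$ is PSPACE-complete, even over five letters. Over three letters, it has positive instances with at most $n$ states and $O(\log n)$ pairs whose shortest witnesses have length at least $(n-O(\log^2n))!$.*

*Proof.* Deciding whether given DFA acceptors $\mathcal B_1,\dots,\mathcal B_m$ over $\{0,1\}$ all accept some word is PSPACE-complete [Koz77]. Let $\mathcal C_i$ accept the words ${\vdash}w{\dashv}$ with $w$ accepted by $\mathcal B_i$, where $\vdash$ and $\dashv$ are new letters. Apply Lemma 5.1 with a one-state $\mathcal D$, with $R=\emptyset$ and with $v={\dashv}{\dashv}$. The resulting instance is positive exactly when there is a common word.

For the second statement, take the variant $\ell\le\ell$ of Section 4 with $k=\lceil\log N\rceil$, and omit step 5. Since $K=N\le2^k$, the type $\top$ never occurs. We can therefore leave out the action $\mathsf{drop}$ and the state $z$. The ring automaton then satisfies (i) with $U=\mathbb Z_N$. Take the controls of Lemma 4.2.

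For (ii), let $v$ consist of $b^6$, then codes that make the content of every cell visit every $q_j$ and no $p_j$, and then $a^H$. The last factor resets the completed controls, because they have no original path labelled $a^H$ and $s_i.a=s_i$.

For $\sigma$ from Lemma 4.1(a), the common word $b^6\operatorname{code}(\sigma)$ is a witness for $\mathrm{Word}(\ell\le\ell)$ on $(\mathcal D,R)$, since $b^6$ turns all tokens from $X\cup Y$ into spare ones. So the instance given by Lemma 5.1 is positive. By Lemmas 5.1(b) and 4.1(b), all its witnesses have length at least $N!$. It has $N+O(\log^2N)$ states and $k+m=O(\log N)$ pairs. ∎

## 6 A lower bound on the running time

Since witnesses have length $2^{O(n\log n)}$, one might hope for an algorithm with a similar running time. The obstacle is that choosing the types of all tokens can amount to choosing $\Theta(n^2)$ independent bits. We use the following consequence of the Exponential Time Hypothesis (ETH): 3-SAT with at most $V$ variables and at most $V$ clauses cannot be solved in time $2^{o(V)}$ [IPZ01].

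**Theorem 6.1.** *Under ETH, none of $\mathrm{Sync}(\ell<f)$, $\mathrm{Sync}(\ell\le\ell)$, $\mathrm{Word}(\ell\le\ell)$ and $\mathrm{Word}(\ell<\ell)$ can be solved in time $2^{o(n^2)}$, even for $|R|=O(n)$ and $|\Sigma|=O(n^2)$.*

*Proof.* Take a 3-CNF formula with variables $\xi_{ij}$, $1\le i,j\le k$, and at most $k^2$ clauses. Let $\mathcal D$ have singleton cells $t_1,\dots,t_k$ and one more cell $Y$. This cell consists of $y$ and stations $p_{j\beta},q_{j\beta}$ for $1\le j\le k$ and $\beta\in\{0,1\}$. Let $R$ consist of all pairs $(p_{j\beta},q_{j\beta})$.

The map $E_i$ sends $t_i$ to $y$ and all of $Y$ to $t_i$. For a station $e$, the map $V_e$ sends all of $Y$ to $e$. Both fix the other states. The sequence $\mathrm{visit}(i,e)=E_iV_eE_i$ takes the token on $t_i$ through $e$ and back.

We build an acyclic graph $G$ of size $O(k^2)$, with a start vertex, an end vertex, and edges labelled by these maps. It is a chain of choices, grouped into two parts.

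- The *assignment part* chooses, for each $(i,j)$, between $\mathrm{visit}(i,q_{j0})$ and $\mathrm{visit}(i,q_{j1})$.
- The *clause part* chooses one literal of each clause. For a literal asserting $\xi_{ij}=\beta$, it performs $\mathrm{visit}(i,p_{j\beta})$.

For $\ell<f$, the assignment part comes first, and choosing $q_{j\beta}$ means $\xi_{ij}=1-\beta$. For $\ell\le\ell$, the graph starts by applying all the maps $V_{q_{j\beta}}$, continues with the clause part, and ends with the assignment part. Here choosing $q_{j\beta}$ means $\xi_{ij}=\beta$. Along any path from start to end, the tokens from $Y$ respect $R$. The tokens from $t_1,\dots,t_k$ respect $R$ exactly when the chosen assignment makes all chosen literals true.

The alphabet is the set of edges of $G$, each acting on $\mathcal D$ by its label. Two controls with $O(k)$ states can check that a word is a path from start to end. Name the inner vertices by distinct pairs of integers of size $O(k)$, the start by $(s_1,s_2)$, and the end by $(f_1,f_2)$. An edge from $(u_1,u_2)$ to $(u'_1,u'_2)$ is defined in $\mathcal C_i$ only on $u_i$, and sends it to $u'_i$. The controls are aligned, since in an accepted word only the first edge leaves the start and only the last edge enters the end.

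For the first three problems, add a sink $z$. Before forming the controls, extend $G$ by a last edge that sends all of $\mathcal D$ to $z$. Then take the disjoint union of $\mathcal D$ and the controls, and proceed as follows.

- For $\ell\le\ell$, direct all undefined transitions to $z$, and add the pairs $(s_i,f_i)$.
- For $\ell<f$, add a state $\bot$, let every letter send $f_1,f_2,\bot$ to $z$, direct the other undefined transitions to $\bot$, and add the pairs $(\bot,s_i)$.

In both cases a witness must take the token from $s_i$ to $f_i$. So it begins with a common word, after which the tokens of $\mathcal D$ are on $z$. This word therefore describes a satisfying assignment. Conversely, a path choosing a satisfying assignment and true literals, followed by any letter, is a synchronizing witness. The added pairs are respected because only the token starting on $s_i$ ever visits $s_i$.

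For $\mathrm{Word}(\ell<\ell)$, apply Lemma 5.1 to the construction for $\ell\le\ell$, without $z$ and the extra edge. Condition (i) holds because of the maps $E_i$. For (ii), let $v$ perform all $V_{q_{j\beta}}$ and all $\mathrm{visit}(i,q_{j\beta})$, and then read twice an edge entering the end vertex. This edge is labelled by some $E_i$, so it causes no visit of a station, and reading it twice resets both controls. By the lemma, the instance is positive exactly when the formula is satisfiable.

All four instances have $\Theta(k)$ states, $O(k)$ pairs and $O(k^2)$ letters. An algorithm running in time $2^{o(n^2)}$ would thus decide satisfiability in time $2^{o(k^2)}$. ∎

## 7 Conclusions and open problems

For $\ell\le\ell$ and $\ell<f$ on paths, we determined the worst-case length of a shortest synchronizing witness up to a quasi-polynomial factor, for every number of constraints. A fixed number $r\ge1$ of constraints gives the growth rate $2^r+1$, and logarithmically many already reach the factorial maximum.

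Several questions remain. Can the loss of $O(\log^2n)$ states in Theorem 4.3 be reduced to a constant? The automata there have a sink, so what are the corresponding bounds for strongly connected DFAs? What is the growth rate for $\mathrm{Word}(\ell<\ell)$ with a fixed number of pairs? Finally, Theorem 6.1 uses a growing alphabet, and we do not know whether time $2^{o(n^2)}$ is possible over a fixed one.
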